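# Channel requirements of cascade realizations of pure Gaussian states, with and without auxiliary oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $N$-mode pure Gaussian state is known to be the steady state of a cascade of $N$ oscillators joined by $N$ field channels. If the oscillators may be coupled directly, one channel attached to one auxiliary oscillator is enough. This paper asks whether auxiliary oscillators can also replace channels in a linear, time-invariant cascade with vacuum inputs. Without auxiliary oscillators, we show that a pure state with at most $b$ entangled pairs across each link needs at most $2b+1$ channels. For $N\ge3$, almost every pure state needs between $N-\sqrt{2N-1}$ and $N-2$ channels, and the worst case is exactly $N-1$. We then show that auxiliary oscillators at the sites save no channel in the exact generation of any pure state that is entangled across every bipartition of its modes. For $N\ge3$ and almost every pure state, they save no channel in arbitrarily accurate approximate generation either, provided that they interact with the target modes only through the fields.

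**Keywords:** Linear quantum system, Cascade realization, Covariance assignment, Pure Gaussian state, Auxiliary system.

## 1. Introduction

Covariance assignment is the design of a stable stochastic system with a prescribed stationary covariance matrix [1]. For a linear quantum system it amounts to state preparation, because a zero-mean Gaussian state is determined by its covariance matrix. Koga and Yamamoto [2] parametrized the systems whose steady state is a given pure Gaussian state. The parametrization leaves much freedom, which can be spent on making the system easy to build.

Our starting point is the paper [3] of Ma, Woolley, Petersen and Yamamoto, which uses this freedom in two ways. Its *cascade realization* generates any $N$-mode pure Gaussian state with $N$ oscillators that interact only through travelling fields. The oscillators may be far apart, but $N$ channels run between them. Its *locally dissipative realization* needs only one channel once an auxiliary oscillator is added (see also [4]), but it couples the oscillators directly. It is natural to ask whether the two advantages can be combined. Can a cascade trade channels for auxiliary oscillators?

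The conference version [5, Remark 1] observes that fewer than $N$ channels sometimes suffice, and gives a one-channel cascade for the two-mode squeezed state. Later work treats a single reservoir under other constraints, such as diagonal, nearest-neighbour or passive Hamiltonians [6–9]. The coherent absorber of [10] purifies the steady state of a given upstream system. Guo, Mueller and Liu [11] express the memory needed for sequential Gaussian synthesis by ranks across cuts, but their protocols are time dependent. We know of no earlier general bound for cascades generating pure states other than $N$.

Let $\kappa$ be the least number of channels with which a cascade of $N$ one-mode oscillators, in a given order, generates a given pure state. We obtain three groups of results.

First, $\kappa\le 2b+1$ if at most $b$ entangled pairs cross each link, whatever the value of $N$. If no mode is unentangled, the bound is $2b$, and it is attained for every $b\geq1$.

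Second, for $N\ge3$ almost every pure state has
$$N-\sqrt{2N-1}\le\kappa\le N-2 .$$
The upper bound is attained on an open set, and the lower bound is sharp up to an additive constant. The largest value of $\kappa$ is $N-1$.

Third, the question above has a negative answer. For a state that is entangled across every bipartition, exact generation needs $\kappa$ channels even if every site is an arbitrary multimode linear quantum system. For $N\ge3$ and almost every state, fewer than $\kappa$ channels leave an error bounded away from zero, whatever linear quantum systems are inserted into the links.

All systems considered are finite dimensional, linear, time invariant and driven by vacuum fields. We do not settle the approximate problem for auxiliary modes that are coupled directly to the target modes.

*Notation.* The symbols $\top$ and $\dagger$ denote transpose and conjugate transpose. $\operatorname{Re}$ and $\operatorname{Im}$ act entrywise, and $e_j$ is the $j$th coordinate vector. Blocks of a $2N\times2N$ matrix are $2\times2$ unless stated otherwise. We write $\sigma=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $m=\lfloor N/2\rfloor$.

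## 2. Preliminaries

Order the quadratures as $\hat x=[\hat q_1\ \hat p_1\ \cdots\ \hat q_N\ \hat p_N]^\top$, and let $\Sigma=\operatorname{diag}[\sigma,\dots,\sigma]$. A linear quantum system with $K$ channels has a Hamiltonian $\hat H=\frac12\hat x^\top M\hat x$, with $M$ real symmetric, and a coupling vector $\hat L=C\hat x$, with $C\in\mathbb C^{K\times2N}$. Its drift matrix is
$$\mathcal A=\Sigma\big(M+\operatorname{Im}(C^\dagger C)\big). \tag{1}$$
For a covariance matrix $V$, put $\Omega=V+\frac i2\Sigma$. The system *generates* $V$ if $\mathcal A$ is Hurwitz and
$$\mathcal A\Omega+\Omega\mathcal A^\top+\Sigma C^\dagger C\Sigma^\top=0. \tag{2}$$
The real part of (2) is the usual Lyapunov equation. For a real matrix $\mathcal A$, the imaginary part says exactly that (1) holds with a symmetric $M$.

A system is a cascade $G_N\lhd\cdots\lhd G_1$ of one-mode oscillators if and only if $\mathcal A$ is block lower triangular [12]. Indeed, this condition reads $M_{jk}=\operatorname{Im}(C_j^\dagger C_k)$ for $j>k$, where $C=[C_1\ \cdots\ C_N]$, and this is the cascade formula. The same holds for multimode subsystems, with larger blocks. We write $\kappa(V)$ for the least $K$ for which a cascade of $N$ one-mode oscillators generates $V$.

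A Gaussian state is pure if and only if $\Omega\geq 0$ has rank $N$. Pure states correspond bijectively to graph matrices $Z=X+iY$, with $X,Y$ real symmetric and $Y>0$ [13]. The correspondence can be written as
$$\Omega=W^\dagger W,\qquad W=[W_1\ \cdots\ W_N],\qquad W_j=(2Y)^{-1/2}[\,e_j\ \ Ze_j\,]. \tag{3}$$
"Almost every" refers to Lebesgue measure on the $N^2+N$ parameters $(X,Y)$. The graph of the state joins $j\ne k$ when $Z_{jk}\neq0$. We call the state *connected* if its graph is connected, that is, if it is entangled across every bipartition of the modes.

For $\alpha\subset\{1,\dots,N\}$, let $E_\alpha\subset\mathbb C^N$ be the *real* span of the columns of the $W_j$, $j\in\alpha$. Since $\operatorname{Im}(W^\dagger W)=\Sigma/2$, the columns of $W$ form a real basis of $\mathbb C^N$. Moreover, $E_\alpha$ and $E_{\alpha^c}$ are orthogonal complements for the symplectic form $\operatorname{Im}(u^\dagger v)$. It follows that
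$$E_\alpha\cap iE_\alpha=E_{\alpha^c}^{\perp},\qquad \dim_{\mathbb C}E_{\alpha^c}^\perp=|\alpha|-\operatorname{rank}Z_{\alpha,\alpha^c}, \tag{4}$$
where $\perp$ refers to the Hermitian inner product and the dimension is read from (3). In particular, $E_\alpha$ is a complex subspace exactly when $\alpha$ is a union of components of the graph. The subspaces of different components are orthogonal.

Put $F_j=E_{\{1,\dots,j\}}$ and $\mathcal L_j=F_j\cap iF_j$. The *width* of the state is
$$b=\max_j b_j,\qquad b_j=\operatorname{rank}Z_{\{1,\dots,j\},\{j+1,\dots,N\}} .$$
The number $b_j$ counts the entangled pairs in the Gaussian Schmidt decomposition across the $j$th link.

For $T\in\mathbb C^{N\times N}$, define a real matrix $\mathcal A_T$ by $TW=W\mathcal A_T^\top$. Then $T$ is Hurwitz if and only if $\mathcal A_T$ is, and
$$\mathcal A_T\Omega+\Omega\mathcal A_T^\top=W^\dagger(T+T^\dagger)W. \tag{5}$$
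The central object of this paper is the real algebra
$$\mathfrak T=\{T\in\mathbb C^{N\times N}:\ TF_j\subset F_j\ \text{for all } j\}.$$
It consists of those $T$ for which $\mathcal A_T$ is block lower triangular. Counting equations gives
$$\dim_{\mathbb R}\mathfrak T\ge 2N^2-4\tbinom N2=2N. \tag{6}$$
Let $\delta(T)$ be the block diagonal part of $\mathcal A_T^\top$. The map $\delta$ is an algebra homomorphism on $\mathfrak T$.

The next lemma combines the parametrization of [2] with the cascade criterion.

**Lemma 1.** *A pure state $V$ has $\kappa(V)\le K$ if and only if some Hurwitz $T\in\mathfrak T$ satisfies $T+T^\dagger\le0$ and $\operatorname{rank}(T+T^\dagger)\le K$.*

*Proof.* Suppose that (2) holds, and let $v\in\mathbb C^{2N}$ satisfy $Wv=0$. The quadratic form of (2) at $v$ gives $C\Sigma^\top v=0$. Applying (2) to $v$ then gives $W\mathcal A^\top v=0$. Hence $\mathcal A=\mathcal A_T$ for some $T$, and (5) gives the stated properties.

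Conversely, write $-(T+T^\dagger)=P^\dagger P$ with $P\in\mathbb C^{K\times N}$. Then $\mathcal A=\mathcal A_T$ and $C=PW\Sigma$ satisfy (2). ∎

The cascade of [3] corresponds to $T=-I$. For other choices, stability is almost automatic.

**Lemma 2.** *Let $T\in\mathfrak T$ satisfy $T+T^\dagger\le0$. If $T$ is not Hurwitz, then $T+T^\dagger$ vanishes on $E_\alpha$ for some component $\alpha$ of the graph. In particular, for a connected state, $T$ is Hurwitz whenever $T+T^\dagger\ne0$.*

*Proof.* If $Tv=i\omega v$ with $\omega$ real, then $v^\dagger(T+T^\dagger)v=0$. Hence $(T+T^\dagger)v=0$ and $T^\dagger v=-i\omega v$. The span $\mathcal U\neq0$ of these eigenvectors therefore reduces $T$, and $T$ is Hurwitz on $\mathcal U^\perp$. The real minimal polynomials of the two restrictions are coprime. So the orthogonal projection $P$ onto $\mathcal U$ is a real polynomial in $T$, and $P\in\mathfrak T$.

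Being Hermitian, $P$ also preserves the symplectic complement of each $F_j$. Thus it preserves each plane $E_{\{j\}}$. Its range and kernel in this plane are symplectically orthogonal, so they cannot both be lines. Hence $\mathcal U=E_\beta$ for some nonempty $\beta$. Since $\mathcal U$ is complex, $\beta$ is a union of components. ∎

A *local symmetry* of $V$ is a nonzero real matrix $\mathcal A=\operatorname{diag}[\mathcal A_1,\dots,\mathcal A_N]$ with $\mathcal AV+V\mathcal A^\top=0$. It generates one-mode rotations that together leave the state invariant. Each $\mathcal A_jV_{jj}$ is skew-symmetric, so the local symmetries span a space of dimension at most $N$.

If $T\in\mathfrak T$ is nonzero and skew-Hermitian, then $\mathcal A_T$ is a local symmetry. Indeed, the imaginary part of (5) makes the block triangular matrix $\Sigma^{-1}\mathcal A_T$ symmetric, hence block diagonal.

## 3. Cascades with few channels

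### 3.1 Upper bounds

**Theorem 1.** *Let $V$ be an $N$-mode pure Gaussian state of width $b$.*

*(a) $\kappa(V)\le 2b+1$. If the graph has no isolated vertex, then $\kappa(V)\le2b$.*

*(b) If $N\ge2$, then $\kappa(V)\le N-1$.*

*(c) If $N\ge3$ and $V$ is connected and has no local symmetry, then $\kappa(V)\le N-2$.*

Part (a) uses a basis of the kind employed for minimal trellises [14], followed by positive semidefinite completion on an interval graph, as in [15]. Part (c) uses the Hermitian case of a theorem of Friedland and Loewy [16]: *for $N\ge3$, every real space of $N\times N$ Hermitian matrices of dimension at least $2N-1$ contains a nonzero matrix whose largest eigenvalue is multiple.*

*Proof.* (a) Let $\mathcal R_j=F_{j-1}^\perp$. By (4), this is the largest complex subspace of $E_{\{j,\dots,N\}}$. Any two chains of subspaces have a common adapted basis. So there is a basis $w_1,\dots,w_N$ of $\mathbb C^N$ such that every $\mathcal L_j$ and every $\mathcal R_j$ is spanned by a subset of it. Both chains split along the components of the graph, and we choose the basis separately in each component.

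Let $s_k$ be the largest $j$ with $w_k\in\mathcal R_j$, and $t_k$ the smallest $j$ with $w_k\in\mathcal L_j$. Then $s_k\le t_k$, with equality exactly when $w_k$ belongs to an isolated vertex. By (4),
$$\#\{k:\ s_k\le j<t_k\}=N-(j-b_j)-(N-j-b_j)=2b_j. \tag{7}$$
We also have
$$z\,w_kw_l^\dagger\in\mathfrak T\qquad\text{for all } z\in\mathbb C,\ \text{if } t_k\le s_l. \tag{8}$$
Indeed, this matrix annihilates $F_j$ when $j<s_l$, and its range lies in $F_j$ when $j\ge s_l$.

Write $I=\sum_{k,l}g_{kl}w_kw_l^\dagger$, where $[g_{kl}]>0$. Say that $k$ and $l$ *overlap* if $s_k<t_l$ and $s_l<t_k$. We construct vectors $c_k$ such that $c_k^\dagger c_l=g_{kl}$ whenever $k=l$ or $k,l$ overlap.

Treat the indices with $s_k<t_k$ in order of increasing $s_k$, choosing vectors in $\mathbb C^{2b}$. The earlier indices $k$ that overlap the current index $l$ satisfy $s_k\le s_l<t_k$. They overlap one another, so their vectors have the required Gram matrix. By (7), there are at most $2b-1$ of them. Since $[g_{kl}]>0$, a vector $c_l\in\mathbb C^{2b}$ with the required norm and inner products exists.

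For an isolated vertex, add one coordinate and take $c_k=\sqrt{g_{kk}}\,e_{2b+1}$. This is consistent, because $g_{kl}=0$ between components and two isolated vertices never overlap.

Now put
$$T=-\tfrac12I-\sum_{k\ne l,\ t_k\le s_l}(c_k^\dagger c_l-g_{kl})\,w_kw_l^\dagger .$$
By (8), $T\in\mathfrak T$. Each unordered pair of distinct non-overlapping indices occurs once in the sum. Hence
$$-(T+T^\dagger)=\sum_{k,l}(c_k^\dagger c_l)\,w_kw_l^\dagger\ge0,$$
and the rank is at most $2b$, or $2b+1$ if there are isolated vertices. On the $k$th vector of the dual basis, which lies in the same component as $w_k$, this form equals $g_{kk}>0$. So it vanishes on no component, and Lemmas 1 and 2 apply.

(b) Suppose first that $V$ is connected. By (6) and the bound on local symmetries, the space $\mathfrak H=\{T+T^\dagger:T\in\mathfrak T\}$ has dimension at least $N\ge2$. Choose $T\in\mathfrak T$ with $T+T^\dagger$ not scalar, and let $\lambda$ be the largest eigenvalue of $T+T^\dagger$. Lemmas 1 and 2 apply to $T-\frac\lambda2I$ and give $\kappa\le N-1$.

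In general, generate each component on its own channels. This uses at most $N-1$ channels unless all vertices are isolated. In that case (a) gives $\kappa=1$.

(c) Now $\dim\mathfrak H\ge2N$, so the traceless matrices in $\mathfrak H$ form a space of dimension at least $2N-1$. By the Friedland–Loewy theorem, the eigenvalue $\lambda$ in (b) can be taken to be multiple. ∎

### 3.2 Example

**Example 1.** Consider a canonical cluster state $Z=B+iyI$, with $y>0$. For real $T$, the $(j,k)$ block of $\mathcal A_T^\top$ is
$$\begin{bmatrix}T_{jk}&(TB-BT)_{jk}\\0&T_{jk}\end{bmatrix}.$$
Let $B$ be the adjacency matrix of a path with $N\ge2$ vertices. Let $T$ be upper triangular, with $-\frac12$ on the diagonal and $-1$ above it. Then $TB-BT$ is upper triangular, so $T\in\mathfrak T$. Also $-(T+T^\dagger)$ is the all-ones matrix. Thus *one* channel generates the linear cluster state of any length. Lemma 1 gives
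$$\hat L_j=\frac{\hat p_j-(d_j+iy)\hat q_j}{\sqrt{2y}},\qquad \hat H_1=\tfrac12\hat q_1^2,\qquad \hat H_N=-\tfrac12\hat q_N^2,$$
where $d_j$ is the degree of vertex $j$ and the other $\hat H_j$ vanish. For $N=4$, this is the state shown in [3] to have no four-mode locally dissipative realization.

Replacing $T$ by $T\otimes I_L$ shows in the same way that $L$ channels suffice for a square lattice with $L$ rows, ordered column by column.

For $N\ge3$ the linear cluster state has no local symmetry. Each block $\mathcal A_j$ of a symmetry is similar to a real skew-symmetric matrix, so it vanishes if it has a real eigenvalue. The block $V_{13}$ has rank one, and its range is invariant under $\mathcal A_1$. Hence $\mathcal A_1=0$. The equations $\mathcal A_jV_{j,j+1}+V_{j,j+1}\mathcal A_{j+1}^\top=0$, with $V_{j,j+1}\ne0$, then force all the blocks to vanish.

## 4. Lower bounds on the number of channels

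### 4.1 Regular states

Call a pure state *regular* if, for every $j\le m$, the $2j\times2j$ submatrix of $V$ between the first $j$ modes and the last $j$ modes is invertible. By (3) and (4), this is equivalent to
$$\mathbb C^N=F_j\oplus iF_j\oplus\mathcal L_{N-j},\qquad 0\le j\le m. \tag{9}$$
We show that all regular states have the same algebra up to a change of basis. Define the flag
$$F^0_j=\mathbb R^{2j}\oplus0,\qquad F^0_{N-j}=\mathbb R^{2j}\oplus\mathbb C^{N-2j},\qquad 0\le j\le m .$$
Let $\mathfrak T_0$ consist of the block diagonal matrices with $m$ real $2\times2$ blocks, followed by one complex entry if $N$ is odd. Its real dimension is $2N$. For Hermitian $\Theta>0$, put
$$\nu(\Theta)=\min\{\operatorname{rank}(\Theta T+T^\dagger\Theta):\ T\in\mathfrak T_0\text{ Hurwitz},\ \Theta T+T^\dagger\Theta\le0\}.$$
Call $\Theta$ *admissible* if $\operatorname{Im}(u^\dagger\Theta v)$ is nondegenerate on every $F_j^0$.

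**Lemma 3.** *For a regular state there is an invertible matrix $f$ with $F_j=fF_j^0$ for all $j$, and any such $f$ extends continuously to nearby states. We have $\mathfrak T=f\mathfrak T_0f^{-1}$, the map $\delta$ is injective on $\mathfrak T$, and $\kappa(V)=\nu(f^\dagger f)$. Every admissible $\Theta$ equals $f^\dagger f$ for some regular state.*

*Proof.* By (9) and a dimension count, $F_{N-j}=F_j\oplus\mathcal L_{N-j}$ for $j\le m$. Therefore
$$F_j=F_{j-1}\oplus(F_j\cap\mathcal L_{N-j+1}),\qquad 1\le j\le m.$$
Take a real basis of the second summand as columns $2j-1$ and $2j$ of $f$. For odd $N$, let the last column span $\mathcal L_{N-m}$. By (9), $f$ is invertible, and its last $N-2j$ columns span $\mathcal L_{N-j}$ over $\mathbb C$. Thus $F_j=fF_j^0$ for all $j$. Every such $f$ arises in this way. The subspaces used have constant dimension, so they vary continuously with the state.

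A matrix preserving the flag $F^0$ preserves $\mathbb C^{2j}\oplus0$, $0\oplus\mathbb C^{N-2j}$ and $\mathbb R^{2m}\oplus 0$. So it lies in $\mathfrak T_0$, and the converse is clear. An element of $\mathfrak T_0$ that maps each $F_j^0$ into $F^0_{j-1}$ is zero, which proves that $\delta$ is injective. The formula for $\kappa$ is Lemma 1 in the basis $f$.

If $\Theta$ is admissible, symplectic Gram–Schmidt gives an $N\times2N$ matrix $\tilde W$ such that
$$\operatorname{Im}(\tilde W^\dagger\Theta\tilde W)=\Sigma/2,\quad\text{and the first $2j$ columns of $\tilde W$ span $F_j^0$ over $\mathbb R$ for all $j$.} \tag{10}$$
Then $\Omega=\tilde W^\dagger\Theta\tilde W\geq 0$ has rank $N$ and defines a pure state. For this state $W=f\tilde W$ with $f^\dagger f=\Theta$, and (9) holds. ∎

Let $J\in\mathfrak T_0$ have all its $2\times2$ blocks equal to $\sigma$, and last entry $i$ if $N$ is odd. The matrix $\Theta_*=I+\frac i2J$ is positive definite and admissible. Admissibility is the nonvanishing of a polynomial, so the admissible matrices are dense.

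Call a state *generic* if it is regular, connected and has no local symmetry. Each of these conditions fails on an algebraic set of parameters $(X,Y)$. For $N\geq3$ these sets are proper, by Lemma 3 and Example 1. Hence, for $N\geq 3$, the generic states form an open set of full measure.

### 4.2 The bounds

**Lemma 4.** *Let $U\in\mathbb C^{N\times r}$ have rank $r\geq1$, let $\Theta_0>0$, and put $\Theta_t=\Theta_0+t^2UU^\dagger$. Let $\mathfrak S\subset\mathfrak T_0$ be a real subspace in which only real multiples of $I$ leave $\ker U^\dagger$ invariant. Then, for every large $t$ and every $\Theta$ in some neighbourhood of $\Theta_t$, each nonzero $T\in\mathfrak S$ with $\Theta T+T^\dagger\Theta\le0$ has $\operatorname{rank}(\Theta T+T^\dagger\Theta)\ge N-r$.*

*Proof.* The unit sphere of $\mathfrak S$ is compact, so the conclusion is an open condition on $\Theta$. It suffices to prove it for $\Theta_t$. Suppose that it fails along a sequence $t\to\infty$, with matrices $T_t$ of norm one converging to $T$. Dividing by $t^2$ gives
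$$UU^\dagger T+T^\dagger UU^\dagger\le0 .$$
This form vanishes at every $v\in\ker U^\dagger$, so $UU^\dagger Tv=0$. Thus $T$ preserves $\ker U^\dagger$, and $T=cI$ with $c<0$.

Consequently $\Theta_0T_t+T_t^\dagger\Theta_0<0$ for large $t$. On $\ker U^\dagger$ this form agrees with $\Theta_tT_t+T_t^\dagger\Theta_t$, which therefore has rank at least $N-r$. This is a contradiction. ∎

**Theorem 2.**

*(a) For $N\ge3$, almost every $N$-mode pure Gaussian state satisfies $N-\sqrt{2N-1}\le\kappa\le N-2$, for every ordering of its modes.*

*(b) For every $N\ge2$, some pure state of width $\lfloor N/2\rfloor$ with no isolated vertex has $\kappa=N-1$.*

*(c) Let $N\ge3$, and let $r$ be an integer with $r=2$ or $3\le r\le\sqrt{2N}-3$. Then $\kappa=N-r$ on a nonempty open set of pure states.*

*Proof.* (a) There are finitely many orderings, so we may fix one. The upper bound is Theorem 1(c). For the lower bound we count dimensions of semialgebraic sets [17], as is done for generic ranks in semidefinite programming [18].

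Let $1\le r<N$. If $\nu(\Theta)\le N-r$, then $\Theta$ is the unique solution of $\Theta T+T^\dagger\Theta=-D$ for some Hurwitz $T\in\mathfrak T_0$ of norm one and some Hermitian $D$ of rank at most $N-r$. Such matrices $\Theta$ therefore form a set of dimension at most $(2N-1)+(N^2-r^2)$.

For given $\Theta$, condition (10) determines each pair of columns of $\tilde W$ up to $\mathrm{SL}_2(\mathbb R)$. The choice of $\tilde W$ thus adds $3N$ dimensions. By Lemma 3, every regular state with $\kappa\le N-r$ arises from such a pair $(\Theta,\tilde W)$. The pairs $((g^{-1})^\dagger\Theta g^{-1},g\tilde W)$, for invertible $g\in\mathfrak T_0$, are distinct and give the same state. So the fibres have dimension at least $2N$, and these states form a set of dimension at most
$$(N^2+N)+(2N-1-r^2).$$
This set has measure zero when $r^2>2N-1$.

(b) Let $u=[1\ i\ 1\ i\ \cdots]^\top\in\mathbb C^N$, so that $Ju=iu$ and $u^\dagger J=iu^\dagger$. The map $T\mapsto u^\dagger T$ is injective on $\mathfrak T_0$. Hence the elements of $\mathfrak T_0$ that preserve $\ker u^\dagger$ are exactly the real combinations of $I$ and $J$.

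Apply Lemma 4 with $U=u$, $\Theta_0=\Theta_*$, and $\mathfrak S$ a complement of $\mathbb RJ$ containing $I$. The matrix $J$ is skew-Hermitian and commutes with $\Theta_t$. So adding a real multiple of $J$ to $T$ does not change $\Theta_tT+T^\dagger\Theta_t$. A Hurwitz $T$ has a nonzero component in $\mathfrak S$, and therefore $\nu(\Theta_t)\ge N-1$ for large $t$.

Since $\Theta_*$ is admissible, so is $\Theta_t$ for all but finitely many $t$. Lemma 3 and Theorem 1(b) give a regular state with $\kappa=N-1$. Its width is $m$, since $\mathcal L_m=0$. In a regular state only the middle vertex, for odd $N$, could be isolated. That would require $(\Theta_t)_{1N}=0$, whereas this entry is $t^2$.

(c) The proof is given in the Appendix. ∎

**Remark 1.** Part (b) with $N=2b+1$ shows that the bound $2b$ of Theorem 1(a) is attained for every $b\ge1$. By Theorem 1(c), a connected state with $N\ge3$ can have the worst value $N-1$ only if it has a local symmetry.

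### 4.3 Example

**Example 2.** Almost every three-mode pure state needs exactly one channel, although some need two. Almost every four-mode pure state needs exactly two. For $N=100$, almost every state needs between 86 and 98 channels, and each value from 89 to 98 occurs on an open set. The $10\times10$ square-lattice cluster state needs at most 10.

## 5. Cascades with auxiliary oscillators

An *assisted cascade* is a system $G_N\lhd\cdots\lhd G_1$ with Hurwitz drift matrix, in which $G_j$ is an arbitrary linear quantum system containing the $j$th target mode and finitely many auxiliary modes. Any quadratic Hamiltonian is allowed within a site. The auxiliary modes are traced out and may end in a mixed state.

We call the cascade *field-assisted* if each $G_j$ has the form $G_j''\lhd G_j^0\lhd G_j'$, where $G_j^0$ is the target oscillator alone and $G_j',G_j''$ are arbitrary auxiliary systems. This allows any finite-dimensional linear filters, amplifiers and squeezers acting on the $K$ channels, both before and between the target oscillators.

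Let $\tilde{\mathcal A},\tilde C,\tilde\Sigma,\tilde\Omega$ refer to the whole system in its steady state, and let $[\,\cdot\,]_0$ denote the principal submatrix of the target modes. Put $\Omega'=[\tilde\Omega]_0=V'+\frac i2\Sigma$. For a function $h$ on $[0,\infty)$, write $\hat h(\omega)=\int_0^\infty e^{-i\omega t}h(t)\,dt$. The correlation function and spectral density of the target modes are
$$\Phi(t)=[\tilde\Omega e^{t\tilde{\mathcal A}^\top}]_0,\qquad S(\omega)=\hat\Phi(\omega)+\hat\Phi(\omega)^\dagger .$$
By (2), $S=[\Xi^\dagger\Xi]_0$ with $\Xi=\tilde C\tilde\Sigma^\top(i\omega I-\tilde{\mathcal A}^\top)^{-1}$. Together with Fourier inversion, this gives
$$S(\omega)\ge0,\qquad \operatorname{rank}S(\omega)\le K,\qquad \Phi(t)=\frac1{2\pi}\int_{\mathbb R} e^{i\omega t}S(\omega)\,d\omega\quad(t\ge0). \tag{11}$$

Fix a pure target state $V$, and let $\Pi$ be the orthogonal projection onto the range of $\Omega$. Let $\mathcal Y$ be the real vector space of complex $2N\times 2N$ matrices $\Psi$ for which $2\Sigma^{-1}\operatorname{Im}\Psi$ is block upper triangular. Let $d(\Psi)$ be the block diagonal part of $2\Sigma^{-1}\operatorname{Im}\Psi$.

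**Lemma 5.** *For every assisted cascade, $\Phi(t)\in\mathcal Y$ for all $t\ge0$, and*
$$\frac1{2\pi}\int_{\mathbb R}\|S-\Pi S\Pi\|\,d\omega\le2\big(\operatorname{tr}\Omega'\cdot\operatorname{tr}[(I-\Pi)\Omega']\big)^{1/2}. \tag{12}$$
*If $\Psi\in\mathcal Y$ and $\Psi=\Pi\Psi\Pi$, then $\Psi=W^\dagger TW$ for a unique $T\in\mathfrak T$, and $d(\Psi)=\delta(T)$.*

*Proof.* We have $2\Sigma^{-1}\operatorname{Im}\Phi(t)=[e^{t\tilde{\mathcal A}^\top}]_0$, which is block upper triangular.

Put $\Pi'=I-\Pi$. Then $S-\Pi S\Pi=\Pi'S+\Pi S\Pi'$. Since $S\geq0$, each term has operator norm at most $(\operatorname{tr}S\cdot\operatorname{tr}\Pi'S)^{1/2}$. The Cauchy–Schwarz inequality and (11) at $t=0$ give (12).

Finally, $\Psi=\Pi\Psi\Pi$ means that $\Psi=W^\dagger TW=\Omega\mathcal A_T^\top$ for a unique complex $T$. Then $2\Sigma^{-1}\operatorname{Im}\Psi=\mathcal A_T^\top$. ∎

### 5.1 Exact generation

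**Theorem 3.** *Let $V$ be a connected pure Gaussian state. Every assisted cascade with $V'=V$ has at least $\kappa(V)$ channels.*

*Proof.* The right side of (12) vanishes. By (11) and Lemma 5, $\Phi(t)=W^\dagger T(t)W$ with $T(t)\in\mathfrak T$. The derivatives $T_k=T^{(k)}(0)$ also lie in $\mathfrak T$. Expanding the resolvent for large $|\omega|$ gives
$$S(\omega)=\sum_{k\ge0}(i\omega)^{-k-1}\,W^\dagger\big(T_k-(-1)^kT_k^\dagger\big)W .$$
The rational function $S$ is not identically zero, since its integral is $2\pi\Omega$. It is positive semidefinite for both signs of $\omega$, so its first nonzero term has odd $k$. For this $k$ and one of the choices $T=\pm T_k$,
$$-W^\dagger(T+T^\dagger)W=\lim_{\omega\to\infty}\omega^{k+1}S(\omega).$$
The limit is nonzero, positive semidefinite and of rank at most $K$. By Lemma 2, $T$ is Hurwitz. Lemma 1 gives $\kappa(V)\le K$. ∎

### 5.2 Approximate generation

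Theorem 3 does not exclude a sequence of larger and larger cascades whose steady states approach $V$. Their spectral densities could oscillate faster and faster, and a weak limit of matrix functions of rank $K$ can have full rank. We use causality to rule this out, through Kolmogorov's weak-type inequality for the Hilbert transform [19, Chapter II]. It has the following form: *if $g\in L^1(\mathbb R)\cap L^2(\mathbb R)$ and $h(t)=\frac1{2\pi}\int e^{i\omega t}g(\omega)\,d\omega$ for $t\ge0$, then*
$$\operatorname{meas}\{\omega:\ |\hat h(\omega)|>\lambda\}\le c\,\|g\|_1/\lambda\qquad(\lambda>0), \tag{13}$$
*where $c$ is an absolute constant.*

**Theorem 4.** *Let $V$ be a generic pure Gaussian state, that is, regular, connected and without local symmetry. There is $\varepsilon>0$, depending only on $V$, such that every field-assisted cascade with fewer than $\kappa(V)$ channels has $\|V'-V\|\ge\varepsilon$.*

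*Proof.* Take any sequence of field-assisted cascades with $V_n'\to V$. We show that, along a subsequence, $S_n(\omega)$ converges for almost every $\omega$ to a matrix of rank at least $\kappa(V)$. By (11), this proves the theorem.

*Step 1: normalization.* Each target oscillator is a diagonal block of the block triangular drift matrix. Hence $d(\Phi_n(t))=e^{t\Delta_n}$, where $\Delta_n\neq0$ is the block diagonal matrix of the transposed drifts of the target oscillators. Rescaling time does not change the steady state, so we may assume $\|\Delta_n\|=1$. Passing to a subsequence, $\Delta_n\to\Delta\ne0$.

*Step 2: the error term.* Put $h_n=\Phi_n-\Pi\Phi_n\Pi$. By (12), $S_n-\Pi S_n\Pi\to0$ in $L^1$. By (11), $h_n\to0$ uniformly. By (13), applied entrywise, $\hat h_n\to0$ in measure.

*Step 3: reconstruction from the diagonal.* By Lemma 5 and the injectivity of $\delta$ in Lemma 3, the real-linear map $\Psi\mapsto(d(\Psi),\Psi-\Pi\Psi\Pi)$ is injective on $\mathcal Y$. A left inverse provides real-linear maps $\Lambda_1,\Lambda_2$, independent of $n$ and $t$, such that
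$$\Phi_n(t)=\Lambda_1(e^{t\Delta_n})+\Lambda_2(h_n(t)),\qquad t\ge0. \tag{14}$$

*Step 4: the limit is an unassisted cascade.* By (14), $\Phi_n(t)\to\Phi_\infty(t)=\Lambda_1(e^{t\Delta})$. The limit lies in $\mathcal Y$, equals $\Pi\Phi_\infty(t)\Pi$, and has $d(\Phi_\infty(t))=e^{t\Delta}$. By Lemma 5, $e^{t\Delta}\in\delta(\mathfrak T)$ for all $t\geq0$. Differentiating at $0$ gives $\Delta=\delta(T)$ for a nonzero $T\in\mathfrak T$. Since $\delta$ is an injective homomorphism,
$$\Phi_\infty(t)=W^\dagger e^{tT}W .$$
From (11) we have $\operatorname{Re}(v^\dagger\Phi_n(t)v)\le v^\dagger\Phi_n(0)v$ for all $v$. Passing to the limit and differentiating at $t=0$ gives $T+T^\dagger\le0$. This matrix is nonzero because $V$ has no local symmetry. By Lemma 2, $T$ is Hurwitz, and so is $\Delta$. By Lemma 1, $\operatorname{rank}(T+T^\dagger)\ge\kappa(V)$.

*Step 5: convergence of the spectra.* Since $\Delta$ is Hurwitz, $e^{t\Delta_n}\to e^{t\Delta}$ in $L^1(0,\infty)$. So the transform of the first term of (14) converges uniformly to $\hat\Phi_\infty$.

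The entries of the second term are fixed linear combinations of the entries of $h_n$ and their conjugates. The transform of $\bar h_n$ at $\omega$ is $\overline{\hat h_n(-\omega)}$. By Step 2, the transform of the second term tends to zero in measure.

Hence, along a subsequence and for almost every $\omega$,
$$S_n(\omega)\to-W^\dagger R(\omega)^\dagger(T+T^\dagger)R(\omega)W,\qquad R(\omega)=(i\omega I-T)^{-1}. \tag{15}$$
The limit has rank at least $\kappa(V)$. ∎

**Corollary 1.** *Let $N\ge3$. For almost every $N$-mode pure Gaussian state, the fidelity attainable by field-assisted cascades with fewer than $N-\sqrt{2N-1}$ channels is bounded away from one. The bound is uniform in the ordering of the modes, the number of auxiliary oscillators and all coupling strengths.*

*Proof.* If the fidelity tends to one, the states converge in trace norm. Their Gaussian characteristic functions, and hence their covariance matrices, then converge. Apply Theorems 2(a) and 4 to each ordering. ∎

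**Remark 2.** Theorem 4 does not hold for all pure states. For $N\ge3$, the states of Theorem 2(b) have $\kappa=N-1$ but are limits of states with $\kappa\le N-2$.

**Remark 3.** Free local reservoirs do not remove the obstruction. Let $N$ be even and $V$ generic. Allow a field-assisted cascade any number of channels, but let only $K'$ of them couple to both sides of the middle link. Split $\tilde C=[C_u\ C_d]$ into its upstream and downstream parts, so that $\Gamma=C_u^\dagger C_d$ has rank at most $K'$.

The off-diagonal block of $\tilde\Sigma^{-1}\tilde{\mathcal A}$ is $2\operatorname{Im}(\Gamma^\dagger)$. Hence the upstream–downstream block of $S=[\Xi^\dagger\Xi]_0$ has the form $(P_1\Gamma+P_2\bar\Gamma)P_3$, and its rank is at most $2K'$. The same block of the limit (15) has rank at least $\kappa(V)$, because regularity makes both $N\times N$ halves of $W$ invertible. So arbitrarily accurate generation requires $K'\ge\kappa(V)/2$.

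## 6. Conclusion

A cascade generates a pure Gaussian state of small width with few channels, whatever its length. Almost every pure state, however, needs $N-O(\sqrt N)$ channels, so the $N$-channel construction of [3] is asymptotically optimal. Auxiliary oscillators save no channel in the exact generation of a connected state. If they act only through the fields, they also save none in the approximate generation of a generic state.

Two questions remain. The constant $\varepsilon$ in Theorem 4 comes from a compactness argument, and an explicit value would be useful. It is also open whether auxiliary modes coupled directly to the target modes can reduce the number of channels needed to approximate a generic state.

## Appendix. Proof of Theorem 2(c)

For $N=3,4$, the proof of part (a) shows that $\kappa=N-2$ outside a semialgebraic set of lower dimension. So let $N\ge5$. By Lemma 3 and the density of admissible matrices, a bound on $\nu$ over a nonempty open set of matrices $\Theta$ gives the same bound on $\kappa$ over a nonempty open set of states. For $r\ge3$, put $s=\lceil r/2\rceil$. The hypothesis gives $(s+1)^2\le N/2$, so $m\ge s^2+2s$.

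### A.1 The lower bound

We claim that, for almost every $U\in\mathbb C^{N\times r}$, the equation
$$U^\dagger T=\Lambda U^\dagger,\qquad T\in\mathfrak T_0,\quad\Lambda\in\mathbb C^{r\times r},$$
has only the real multiples of $(I,I)$ as solutions. This is a rank condition, so one example suffices. Put $v_k=e_k$ for $k\le r$, $v_{r+1}=i(e_1+\dots+e_r)$ and $v_{r+2}=v_1$. The vectors $v_1,\dots,v_{r+1}$ are independent over $\mathbb R$.

If $N\ge6$, then $m\ge r+1$. Let the $k$th pair of columns of $U^\dagger$ be $[v_k\ v_{k+1}]$ for $k\le r+1$. Let any further pairs be $[v_1\ v_2]$, and let an unpaired last column be $v_1$. Then $\Lambda$ preserves the real planes spanned by these pairs, hence every line $\mathbb Rv_k$. So $\Lambda=\lambda I$ with $\lambda$ real, and then $T=\lambda I$.

If $N=5$, then $r=2$, and we take $U^\dagger=[v_1\ v_2\ v_2\ v_3\ v_1]$. Now $\Lambda$ preserves $\mathbb Rv_1$, $\mathbb Rv_2$ and the real span of $v_2,v_3$. The same conclusion follows.

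Lemma 4 with $\mathfrak S=\mathfrak T_0$ now gives $\nu\ge N-r$ near $\Theta_t$, for any $\Theta_0>0$ and all large $t$. For $r=2$, Theorem 1(c) and the density of the open set of generic states complete the proof.

### A.2 The upper bound for $r\ge3$

Divide the coordinates into three groups: the first $s^2$ pairs, the next $s$ pairs, and the rest. The last two groups each have at least $r$ coordinates. For $U,Q\in\mathbb C^{N\times r}$, denote the corresponding row blocks by $U_1,U_2,U_3$ and $Q_1,Q_2,Q_3$. Consider
$$\mu(B)=U^\dagger BQ+Q^\dagger B^\dagger U,\qquad B\in\mathfrak T_0 .$$

For almost every $(U_1,Q_1)$, the map $\mu$ takes the matrices supported on the first group onto the $r\times r$ Hermitian matrices. Again one example suffices. For $r=2s$, let $P_a$ be the $2\times2s$ matrix selecting the $a$th pair of coordinates. Take as the $s^2$ pairs of rows of $(U_1,Q_1)$
$$(P_a,P_c)\ \text{ and }\ (P_a,iP_c)\quad(a<c),\qquad (P_a,\operatorname{diag}[1,e^{i\pi/4}]P_a)\quad(1\le a\le s).$$
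The first two kinds produce all off-diagonal blocks, and the third produces all diagonal blocks. For odd $r$, delete the last column.

Fix $U$ and $Q_1$ with this property and the property in A.1, and with $U_2,U_3$ of rank $r$. Choose $Q_2$ with $U_2^\dagger Q_2=I$, and then $Q_3$ with $U^\dagger Q=0$. Let $B_0\in\mathfrak T_0$ be the coordinate projection onto the second group, so that $U^\dagger B_0Q=I$. Choose $\Theta_0>0$ for which the columns of $Q$ are orthonormal and are orthogonal to $\ker U^\dagger\cap\ker(U^\dagger B_0)$. Then
$$Q^\dagger\Theta_0y=U^\dagger B_0y\qquad\text{for all } y\in\ker U^\dagger .$$

Put $T=-I+B/t$ and $x=y+t^{-1}U(U^\dagger U)^{-1}z$, where $B\in\mathfrak T_0$, $y\in\ker U^\dagger$ and $z\in\mathbb C^r$. As a Hermitian form in $(y,z)$, the quantity $-\operatorname{Re}(x^\dagger\Theta_tTx)$ is polynomial in $B$ and $1/t$. At $1/t=0$ it equals
$$y^\dagger\Theta_0y+z^\dagger z-\operatorname{Re}(z^\dagger U^\dagger By).$$
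For $B=2B_0$ this is $(y-Qz)^\dagger\Theta_0(y-Qz)$. Its $y$-block is positive definite, and the Schur complement of that block is zero. The derivative of the Schur complement with respect to $B$ is obtained by restricting the derivative of the form to the kernel $y=Qz$. It equals $-\mu/2$, which is surjective.

By the implicit function theorem, for every large $t$ there is $B$ near $2B_0$ at which the $y$-block is positive definite, the Schur complement vanishes, and its derivative is still surjective. The matrix $T=-I+B/t$ is then Hurwitz. Fix such a $t$. A second application of the theorem shows that these properties persist, with a nearby $B$, when $\Theta_t$ is replaced by any nearby $\Theta$.

Thus $\nu\le N-r$ near $\Theta_t$. Together with A.1, this gives $\nu=N-r$ on a nonempty open set. ∎
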